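# Result Diversification under the Best Permutation: Guarantees for Weitzman's Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** To optimize spanning-tree diversity, Qian, Liu and Zhou attach a permutation to each subset and add up the distance from every item to its nearest predecessor. We ask how large this sum can be made, and whether a best permutation can be found. The maximum is Weitzman's diversity, a classical index whose defining recursion takes exponential time. We prove that in every metric space, the farthest-first greedy algorithm finds a sequence of $k$ items whose value $A$ is within an additive $O(M\log(2A/M))=O(M\log\log k)$ of the optimum, where $M$ is the weight of its own minimum spanning tree. Its approximation ratio therefore tends to $1$ whenever $A/M\to\infty$, although $1/2$ is the best possible worst-case ratio. The error bound is tight for this algorithm, and an error of $\Omega(M)$ is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$. We also prove that no permutation of $m$ items exceeds the minimum Steiner tree by a factor of more than $\frac12\log_2m+4$, which is optimal up to the additive constant.

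## 1 Introduction

Search engines and summarization systems must return a few items that are both useful and different from one another. Given a ground set $V$ of $n$ items with a metric $d$, this task is modeled as
$$\arg\max\nolimits_{X\subseteq V}\ f(X)+\lambda\cdot div(X)\quad s.t.\quad |X|=k,$$
where the quality $f$ is monotone submodular and $div$ measures diversity.

One standard diversity measure is the weight $mst(X)$ of a minimum spanning tree of $X$. For $f=0$, Halldórsson *et al.* [5] showed that the farthest-first greedy algorithm has approximation ratio $1/4$. For general $f$, Dasgupta *et al.* [2] replaced $mst(X)$ by
$$val(u_1,\ldots,u_m)=\sum_{i=2}^m\ \min_{j<i}d(u_i,u_j),\tag{1}$$
where $(u_1,\ldots,u_m)$ is the order in which $X$ was built. Qian *et al.* [13] went further and made the permutation a decision variable: their evolutionary algorithm maximizes $f+\lambda\cdot val$ over subsets and permutations together. They compare its output with the optimum for $mst$, which leaves a question about the reformulated problem itself. *What is the value of the best permutation, and how closely can it be reached in polynomial time?*

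The minimum of Eq. (1) over the permutations of $X$ is $mst(X)$, attained by Prim's order. The maximum $w(X)$ satisfies
$$w(X)=\max_{u\in X}\big\{w(X\setminus\{u\})+d(u,X\setminus\{u\})\big\},$$
which is how Weitzman [16] defined the diversity of a set of species. The reformulation in [13] is thus result diversification with Weitzman's measure.

This measure has been considered in evolutionary computation, where its exponential evaluation cost is an obstacle [15]. We know of no previous study of its approximability, but two classical arguments apply. First, Eq. (1) is the cost of the greedy online Steiner tree algorithm. Imase and Waxman [6], following Rosenkrantz *et al.* [14], bounded this cost by $\lceil\log_2m\rceil$ times the minimum Steiner tree. They also proved a lower bound of $\frac12\log_2m-O(1)$ for every deterministic online algorithm. Second, the packing argument of Gonzalez [4] shows that the farthest-first order attains half of the optimum.

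We improve both estimates and determine the limits of the improvement.

- For every set $X$ of $m$ items, $w(X)$ is at most $\frac12\log_2m+4$ times the weight of its minimum Steiner tree (**Theorem 1**). This asymptotically halves the factor in Lemma 4 of [13]. It also shows that the greedy online algorithm meets the lower bound of [6] up to an additive constant.
- Our main result is that the farthest-first algorithm is optimal up to an additive $O(M\log(2A/M))$, where $A$ is its value and $M$ is the mst-diversity of its output (**Theorem 2**). No assumption on the metric is needed. In particular, whenever the best permutation is far above the spanning tree, its value can be computed almost exactly. The guarantee can be combined with a nearly optimal quality ratio (**Corollary 1**).
- The logarithm in the error is necessary for this algorithm (**Theorem 3**). For any polynomial-time algorithm, an error of $c\cdot M$ with $c<1/2$ would improve the factor $2$ for vertex cover (**Theorem 4**).

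Charging a tree to disjoint balls is a standard technique for Steiner problems; see, e.g., [1, 3]. The principle that a curve of finite length is nearly straight at most scales comes from Jones [7]. The additional ingredient here is a choice of radii that represents Eq. (1) exactly, so that no constant factor is lost.

Section 2 defines the problem and the algorithm. Sections 3 to 5 treat the comparison with the mst-diversity, the greedy algorithm and hardness, respectively. Section 6 concludes.

## 2 Result Diversification with Weitzman-Diversity

Let $d(u,Y)=\min_{v\in Y}d(u,v)$. In a sequence $\sigma=(u_1,\ldots,u_m)$ of distinct items, the *gap* of $u_i$ is $g_i=d(u_i,\{u_1,\ldots,u_{i-1}\})$, with $g_1=\infty$. Thus $val(\sigma)=\sum_{i\ge2}g_i$. The distance between two items of $\sigma$ is at least the smaller of their gaps.

**Definition 1 (Weitzman-Diversity).** The Weitzman-diversity $w(X)$ is the maximum of $val(\sigma)$ over all permutations $\sigma$ of $X$.

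For a budget $2\le k\le n$, let $\mathrm{OPT}=\max_{|X|=k}w(X)$. The case $k=n$ is the problem of finding the best permutation of a given set. Algorithm 1 runs in time $O(nk)$.

> **Algorithm 1: Farthest-First Greedy Algorithm [4]**
> **Input:** metric $d$ on $V$ and budget $k$
> **Output:** a sequence of $k$ items
> **Process:**
> 1. Let $v_1$ be any item.
> 2. For $i=2,\ldots,k$, let $v_i$ maximize $d(v,\{v_1,\ldots,v_{i-1}\})$ over $v\in V$.
> 3. Return $(v_1,\ldots,v_k)$.

We write $|e|$ and $|T|$ for the weights of an edge and a tree. Let $st(Y)$ be the minimum weight of a tree that has its vertices in $V$ and contains $Y$. For a tree $T$ containing $Y$, let $T[Y]$ be the smallest subtree containing $Y$. Its edges are exactly those that separate two items of $Y$. Two standard facts will be used.

- **(F1)** In a connected graph, the number of edges longer than $\ell$ in a minimum spanning tree is one less than the number of components formed by the edges of length at most $\ell$. Integrating this number over $\ell>0$ gives the weight of the tree.
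- **(F2)** Doubling a tree and shortcutting gives $mst(Y)\le2st(Y)$. It also gives $|Y|\,g\le2st(Y)$ if $|Y|\ge2$ and all distances in $Y$ are at least $g$.

## 3 Comparison with MST-Diversity

Since $st(X)\le mst(X)$, Theorem 1 bounds how far Eq. (1) can overestimate the mst-diversity. The factor $1/2$ is best possible: repeated bisection of $2^j+1$ equally spaced points of $[0,1]$ has value $1+j/2$.

**Theorem 1.** *For every $X\subseteq V$ with $|X|=m\ge2$, it holds that $w(X)\le(\frac12\log_2m+4)\cdot st(X)$.*

The proof uses two lemmas, both of which are needed again in Section 4. Fix a sequence $\sigma$. For $s>0$ and every $i\ge2$ with $g_i>s$, define the radius
$$\rho_i=\rho_i(s)=\min\{s,\ g_i-s\}.$$
Let $K(s)$ be the number of these indices, and $P(s)$ the sum of their radii. Note that $P(s)\le sK(s)$ and $\int_0^\infty K(s)\,ds=val(\sigma)$.

**Lemma 1.** *For every $s$, any two of these radii satisfy $\rho_i+\rho_j\le d(u_i,u_j)$. Moreover,*
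$$val(\sigma)\cdot\ln2=\int_0^\infty P(s)\,\frac{ds}{s}.$$

*Proof.* For $i<j$, we have $\rho_i+\rho_j\le s+(g_j-s)\le d(u_i,u_j)$. An item with gap $g$ contributes $g/2+\int_{g/2}^g(g/s-1)\,ds=g\ln2$ to the integral. ∎

An edge *crosses* the ball $B(u,x)=\{v:d(u,v)\le x\}$ if exactly one of its ends lies in the ball. If only one edge of a tree crosses a ball, then this edge separates the vertices inside the ball from those outside. For fixed $s$, let $b_i(e)$ be the measure of the set of $x\in(0,\rho_i)$ for which $e$ crosses $B(u_i,x)$.

**Lemma 2.** *Every edge $e=\{y,z\}$ satisfies $\sum_ib_i(e)\le\min\{|e|,2s\}$.*

*Proof.* If $b_i(e)>0$, some end of $e$ is at distance less than $\rho_i$ from $u_i$. By Lemma 1, each end has this property for at most one $i$. Hence at most two terms are positive, and each is at most $s$. A single term is at most $|d(u_i,y)-d(u_i,z)|\le|e|$. Two terms, say $i$ for $y$ and $j$ for $z$, add up to at most
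$$\rho_i-d(u_i,y)+\rho_j-d(u_j,z)\le d(u_i,u_j)-d(u_i,y)-d(u_j,z)\le|e|.\qquad∎$$

**Proof of Theorem 1.** Let $\sigma$ be a permutation of $X$, and let $T$ be a tree of weight $L=st(X)$ containing $X$. Renumber the items, each keeping its gap, so that $g_2\ge\cdots\ge g_m$. By (F2), $g_i\le2L/i$ for $i\ge2$. Let $T_i=T[\{u_1,\ldots,u_i\}]$ and $a_i=|T_i|-|T_{i-1}|$, so that $\sum_{i\ge2}a_i\le L$.

Fix $s$, and let $j$ be the last index with $g_j>s$. For $2\le i\le j$ and $x<\rho_i$, the ball $B(u_i,x)$ contains $u_i$ and no other item among $u_1,\ldots,u_j$. Thus some edge of $T_j$ crosses it. If only one edge does, it separates $u_i$ from all the others, so it belongs to $T_i$ but not to $T_{i-1}$. The radii $x$ with only one crossing therefore have measure at most $\min\{s,a_i\}$, which gives
$$2\rho_i\le\sum_{e\in T_j}b_i(e)+\min\{s,a_i\}.$$
Summing over $i$ and applying Lemma 2, we obtain
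$$2P(s)\le\sum_{i\ge2:\ g_i>s}\big(a_i+\min\{s,a_i\}\big).\tag{2}$$

We integrate Eq. (2) against $ds/s$ over $s>L/m$. An index with $g_i>L/m$ contributes $a_i\ln(g_im/L)$ through its first term. We bound its second term by $s$ when $s\le g_i^2/L$ and by $a_i$ otherwise, so that it contributes at most $g_i^2/L+a_i\ln(L/g_i)$. The total for this index is at most $a_i\ln m+g_i^2/L$.

For $s\le L/m$ we use $2P(s)\le2ms$, which contributes at most $2L$. Lemma 1 now gives
$$2\ln2\cdot val(\sigma)\le L\ln m+4L\sum_{i\ge2}i^{-2}+2L\le(\ln m+5)L.$$
The theorem follows because $5/(2\ln2)<4$. ∎

## 4 Greedy Algorithm for Weitzman-Diversity

Let $G=(v_1,\ldots,v_k)$ be the output of Algorithm 1, which we also regard as a set. Let $A=val(G)$ and $M=mst(G)$, so that $M\le A$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every metric, budget and first item,*
$$\mathrm{OPT}\le\min\Big\{2A,\ \ A+C\cdot M\log_2\frac{2A}{M}\Big\}.$$

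By Theorem 1, the additive error is $O(M\log\log k)$, while $A$ can be of order $M\log k$.

The idea is to define a length $\Lambda(t)$ of the instance at scale $t$. Lemma 4 shows that no sequence packs radii of total much more than $\Lambda/2$ at any one scale. Lemma 5 shows that the greedy algorithm gains about $\Lambda/2$ whenever it doubles its number of items. The errors in both statements come from branching, which Lemma 3 controls.

**Notation.** Let $r_2\ge\cdots\ge r_k$ be the gaps of $G$, with $r_1=\infty$ and $r_i=0$ for $i>k$. For $t>0$, let $S_t=\{v_i:r_i>t\}$ and $N(t)=|S_t|$. Then $\int_0^\infty(N(t)-1)\,dt=A$.

The items of $S_t$ are more than $t$ apart. Every $y\in G$ is within distance $t$ of its nearest item $\pi_t(y)\in S_t$. If $t\ge r_k$, then every item of $V$ is within distance $t$ of $S_t$.

Let $T_G$ be a minimum spanning tree of $G$, and let $h(\ell)$ be the number of its edges longer than $\ell$. For $\ell\ge t$, every component of $G$ formed by edges of length at most $\ell$ meets $S_t$. By (F1),
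$$\text{every spanning tree of }S_t\text{ has at least }h(\ell)\text{ edges longer than }\ell,\quad\text{for }\ell\ge t.\tag{3}$$

Let $L(t)$ be the minimum weight of a tree that has its vertices in $G$ and contains $S_t$. This function is non-increasing and takes values in $[0,M]$. Fix $\epsilon\in(0,1/2]$, and write
$$\beta=2+\epsilon,\qquad s=t/\epsilon,\qquad t'=t/\epsilon^2.$$
With $x_+=\max\{x,0\}$, define
$$\Lambda(t)=L(t)-\sum_{e\in T_G}(|e|-2s)_+,\qquad \gamma(t)=\sum_{e\in T_G:\ |e|>\epsilon t/4}\min\{|e|,2s\},$$
$$E(t)=\big(L(t)-L(t')\big)+sN(t')+\gamma(t).$$

The error term $E$ is small on average. Integrate its three terms against $dt/t$ over $(0,2\epsilon M)$. The first gives at most $2M\ln(1/\epsilon)$, by monotonicity of $L$. The second gives at most $2M+\epsilon A$. The third gives at most $M(1+\ln(8/\epsilon^2))$, as one sees edge by edge. Hence
$$\int_0^{2\epsilon M}E(t)\,\frac{dt}{t}=O\big(\epsilon A+M\ln(1/\epsilon)\big).\tag{4}$$

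**Lemma 3.** *For every $t>0$, the set $S_t$ has a spanning tree $H_t$ with the following properties.*

1. *For $\ell\ge2t$, it has at most $h(\ell-2t)$ edges longer than $\ell$. Each of its edges longer than $\beta t$ has the form $\{\pi_t(y),\pi_t(z)\}$ for an edge $\{y,z\}$ of $T_G$ longer than $\epsilon t$.*
2. *$|H_t|\le L(t)+2E(t)$, and the edges outside $H_t[S_{t'}]$ have total weight at most $2E(t)$.*
3. *Its vertices can be covered by at most $3E(t)/t$ vertex-disjoint paths of $H_t$.*

*Proof.* Join two items of $S_t$ if their distance is at most $\beta t$, or if they are the images under $\pi_t$ of the ends of an edge of $T_G$. This graph is connected. Let $H_t$ be a minimum spanning tree of it. Since $\pi_t$ lengthens an edge by at most $2t$, property 1 follows from (F1).

For $\ell\le\beta t$, the tree $H_t$ has as many edges longer than $\ell$ as a minimum spanning tree of $S_t$. For larger $\ell$, we use property 1 and Eq. (3). This gives
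$$|H_t|-mst(S_t)\le\int_{\beta t}^\infty\big(h(\ell-2t)-h(\ell)\big)d\ell=\int_{\epsilon t}^{\beta t}h(\ell)\,d\ell\le\gamma(t).\tag{5}$$

We next show that
$$mst(S_t)\le2L(t)-L(t')+4tN(t').\tag{6}$$
Let $T$ attain $L(t)$, and let $T'=T[S_{t'}]$, so that $|T'|\ge L(t')$. If $T'$ is a single vertex, then $L(t')=0$ and Eq. (6) follows by doubling $T$.

Otherwise $T'$ has at most $N(t')$ leaves, so cutting it at its vertices of degree at least $3$ gives fewer than $2N(t')$ paths. Assign each vertex of $T'$ to one path containing it. Walk along every path, and at each assigned vertex go around the parts of $T\setminus T'$ attached there, using their edges twice. Extend each end $y$ of the walk to $\pi_t(y)$, and shortcut all vertices outside $S_t$.

The resulting walks cover $S_t$. Their union is connected, because paths with a common end $y$ share $\pi_t(y)$. Their total weight is at most $|T'|+2(|T|-|T'|)+4tN(t')$, which proves Eq. (6).

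Since $4t\le2s$, Eqs. (5) and (6) give $|H_t|\le L(t')+2E(t)$. Property 2 follows from $L(t')\le L(t)$ and $|H_t[S_{t'}]|\ge L(t')$.

Each leaf of $H_t$ outside $S_{t'}$ has its own edge outside $H_t[S_{t'}]$, and this edge is longer than $t$. So $H_t$ has at most $N(t')+2E(t)/t\le3E(t)/t$ leaves, where an isolated vertex counts as a leaf. A tree can be covered by at most as many vertex-disjoint paths as it has leaves, which proves property 3. ∎

**Lemma 4.** *For every sequence $\sigma$ of items of $V$ and every $t\ge r_k$,*
$$2P(s)\le\Lambda(t)+6E(t)+2tK(s).$$

*Proof.* By Lemma 1, at most $N(t')$ indices satisfy $d(u_i,S_{t'})<\rho_i$. They contribute at most $2sN(t')\le2E(t)$ to $2P(s)$.

For any other index $i$ and any $x\in(t,\rho_i)$, the ball $B(u_i,x)$ meets $S_t$ and misses the nonempty set $S_{t'}$. Thus some edge of $H_t$ crosses it. If only one edge does, this edge lies outside $H_t[S_{t'}]$. Therefore
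$$2(\rho_i-t)\le\sum_{e\in H_t}b_i(e)+\sum_{e\in H_t\setminus H_t[S_{t'}]}b_i(e).$$
We sum over these indices and apply Lemma 2. By Lemma 3, the second sum gives at most $2E(t)$. By Eq. (3) and Lemma 3, the first gives at most
$$\sum_{e\in H_t}\min\{|e|,2s\}\le|H_t|-\int_{2s}^\infty h(\ell)\,d\ell\le\Lambda(t)+2E(t).\qquad∎$$

Let $F(t)=\sum_{N(t)<i\le2N(t)}r_i$ be the gain of the greedy algorithm while it doubles the size of $S_t$.

**Lemma 5.** *For every $t>0$,*
$$\Lambda(t)\le\beta F(t)+3E(t)+8E(t/4)+8\int_{t/4}^tE(\tau)\,\frac{d\tau}{\tau}.$$

*Proof.* In the complete graph on $G$, give weight zero to the edges of $T_G$ longer than $\epsilon t/4$. Let $d'$ be the resulting shortest-path distance, and let $M'$ be the weight of a minimum spanning tree of $S_t$ under $d'$. Replacing the edges of this tree by shortest paths and paying for each zeroed edge once shows that
$$L(t)\le M'+\gamma(t)+\sum_{e\in T_G}(|e|-2s)_+.$$
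That is, $\Lambda(t)\le M'+\gamma(t)$.

Let $c(\tau)$ be the number of components of $S_t$ when items with $d'$-distance at most $\beta\tau$ are joined. For $\tau\in[t/4,t]$, every edge of $H_\tau$ has $d'$-length at most $\beta\tau$, by property 1 of Lemma 3. In particular $c(t)=1$, and (F1) gives
$$M'\le\beta\int_0^tc(\tau)\,d\tau.$$
Let $D(\tau)=\min\{N(t),N(\tau)-N(t)\}$, so that $\int_0^tD(\tau)\,d\tau=F(t)$. We distinguish two cases.

(1) $\tau\in[t/4,t]$. Take the path cover of $H_\tau$ and delete the vertices outside $S_t$. Each deletion increases the number of paths by at most one. Since also $c(\tau)\le N(t)$, we get
$$c(\tau)\le D(\tau)+3E(\tau)/\tau.$$

(2) $\tau<t/4$. Take the path cover of $H_{t/4}$ and delete the vertices outside $S_t$. All remaining edges are longer than $t$, so there are at most $h(t/2)$ of them by property 1. Deleting them leaves $N(t)$ isolated vertices. Hence
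$$N(t)\le\frac{12E(t/4)}{t}+N(t/4)-N(t)+h(t/2).$$
As $N(\tau)\ge N(t/4)$ and $h(t/2)\le2\gamma(t)/t$, this implies
$$c(\tau)\le N(t)\le D(\tau)+\frac{12E(t/4)+2\gamma(t)}{t}.$$

Integrating the two bounds, and using $\beta\le5/2$ and $\gamma(t)\le E(t)$, proves the lemma. ∎

**Proof of Theorem 2.** Let $\sigma$ be a sequence of $k$ items with $val(\sigma)=\mathrm{OPT}$. We have
$$K(s)\le N(s/2)-1.\tag{7}$$
For $s<2r_k$, the right side is $k-1$. Otherwise, the $K(s)+1$ items with gap above $s$ are more than $s$ apart and within $s/2$ of $S_{s/2}$, so their nearest items in $S_{s/2}$ are distinct. Integrating Eq. (7) gives $\mathrm{OPT}\le2A$. This is the argument of [4].

All distances in $V$ are at most $2r_2\le2M$. By Lemma 1,
$$2\ln2\cdot\mathrm{OPT}=\int_0^{2M}2P(s)\,\frac{ds}{s}.$$

First consider $s<r_k/\epsilon$. We have $(k-1)r_k\le M$, and $N(t)-1\le2M/t$ by (F2). By Eq. (7), this range contributes at most
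$$4\int_0^{r_k/(2\epsilon)}(N(t)-1)\,dt\le4M+8M\ln(1/\epsilon).$$

For the remaining $s$, we apply Lemmas 4 and 5 with $t=\epsilon s\le2\epsilon M$. The term $2tK(s)$ contributes at most $2\epsilon\cdot\mathrm{OPT}\le4\epsilon A$. Each term involving $E$ contributes at most a constant times the integral in Eq. (4). Since $2\epsilon M\le M$, we obtain
$$2\ln2\cdot\mathrm{OPT}\le\beta\int_0^MF(t)\,\frac{dt}{t}+O\big(\epsilon A+M\ln(1/\epsilon)\big).\tag{8}$$

The gap $r_i$ appears in $F(t)$ exactly when $r_i\le t<r_{\lceil i/2\rceil}$. As $t\le M$, we may replace $r_1$ by $M$. Using $\ln x\le\ln2+x/2-1$, we get
$$\int_0^MF(t)\,\frac{dt}{t}=\sum_{i=2}^kr_i\ln\frac{r_{\lceil i/2\rceil}}{r_i}\le A\ln2+\sum_{i=2}^k\Big(\frac{r_{\lceil i/2\rceil}}2-r_i\Big)\le A\ln2+\frac M2.$$
The last step holds because $\lceil i/2\rceil$ takes the value $1$ once and every other value at most twice.

Substituting this into Eq. (8) gives $\mathrm{OPT}\le A+O(\epsilon A+M\ln(1/\epsilon))$. The choice $\epsilon=M/(2A)$ completes the proof. ∎

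A short prefix of $G$ already attains most of $A$ when $A/M$ is large, so the rest of the budget can be spent on quality. The resulting sequence does not depend on $\lambda$.

**Corollary 1.** *Let $f$ be nonnegative, monotone and submodular, and let $\eta\in(0,1/2]$. In polynomial time one can find a sequence $X$ of $k$ items such that*
$$f(X)\ge(1-1/e-\eta)\max_{|Y|=k}f(Y)\quad\text{and}\quad val(X)\ge\mathrm{OPT}-O\Big(M\log\frac{A}{\eta M}\Big).$$

*Proof.* Keep the first $j=\lfloor\eta k\rfloor$ items of $G$, and append $k-j$ items greedily with respect to $f$. Each such step closes at least a $1/k$ fraction of the remaining distance to the optimal quality [11]. The quality ratio is therefore at least $1-e^{-(1-\eta)}\ge1-1/e-\eta$.

By (F2), $r_i\le2M/i$ for $i\ge2$. The discarded gaps thus sum to at most $2M(1+\ln(1/\eta))$, and Theorem 2 gives the claim. ∎

### 4.1 Tightness

The logarithm in Theorem 2 cannot be removed. We construct a segment with short hairs, which a good permutation uses early and the greedy algorithm reaches late.

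**Theorem 3.** *There is a family of tree metrics, with $k=n$ and a specified first item, on which $A/M\to\infty$ and $\mathrm{OPT}-A=\Omega(M\log(2A/M))$.*

*Proof.* For a large integer $m$, let $q=2^{m+1}-2$, $J=\lfloor q/4096\rfloor$ and $\delta=q^{-J}$. Let $b$ be the integer with $2^{-b}\in[\delta,2\delta)$. The *spine* is the segment $[\theta-1,\theta+1]$, where $\theta\in[0,1)$ is chosen below. Its items are the multiples of $\delta$ in $[0,1]$ and the points of $\theta+2^{-b}\mathbb Z$ on the spine. There are at most $4/\delta$ of them.

For each stage $j=0,\ldots,J-1$, divide $[0,1]$ into $q^j$ equal *cells*. At the middle of each cell, which is a spine item, attach a *hair* of length $a_j=q^{-j-1}$ whose tip is a new item. The total length of the hairs is $J/q$.

Let $\ell_j$ be the power of two in $[32a_j,64a_j)$. We discard a hair of stage $j$ if its base is

- (a) within $a_j$ of $\theta+\ell_j\mathbb Z$, or
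- (b) within $64a_i$ of the base of a hair of some stage $i<j$.

For uniformly random $\theta$, event (a) has probability at most $1/16$. In (b), each hair of stage $i$ removes at most $129q^{j-i-1}$ hairs of stage $j$, so (b) removes a fraction at most $129J/q<1/16$ of each stage. We fix $\theta$ so that the discarded length is at most $J/(8q)$. Note that $2\le M\le3$.

*The greedy value.* Start from $\theta-1$. The second item is then $\theta+1$. The *window* of a remaining hair of stage $j$ is the interval between consecutive points of $\theta+\ell_j\mathbb Z$ that contains its base. We claim that both ends of the window are selected before the tip.

Consider the successive halves of the spine that properly contain this window. Suppose that both ends of such an interval $I$ have been selected, but no item in its interior or on a hair attached to its interior. The first of these items to be selected is the one farthest from the ends of $I$.

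A remaining hair of stage $i$ attached inside $I$ has $\ell_i\le|I|/2$. Otherwise $\ell_i\ge|I|>\ell_j$, so $i<j$ and rule (b) would have discarded the given hair. The midpoint of $I$ therefore lies in $\theta+\ell_i\mathbb Z$, and by (a) it is more than $a_i$ from the base of that hair. So the midpoint is farther from the ends of $I$ than every tip, and is selected first. The claim follows by induction.

Consequently, a tip of stage $j$ has gap at most $33a_j$, and all tips together contribute at most $1$. Removing the tips can only increase the gaps of the spine items. Theorem 1 applied to the spine gives
$$A\le\log_2(1/\delta)+11.$$

*A better permutation.* Select $0$ and $1$, and then process the cells stage by stage. A cell of stage $j$ has both ends selected, and its length is $qa=2(2^m-1)a$, where $a=a_j$.

If its hair remains, select the tip, whose gap is $2^ma$. The two paths from the tip to the ends of the cell each consist of $2^m$ steps of length $a$. Bisect both paths for $m$ rounds. Every round gains $2^ma$, except that the last gains $a$ less because the paths share the base. The cell gains $(m+1)qa/2+ma$ in total.

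If the hair was discarded, select the base first and then use the same rounds. In each of the first $m-1$ rounds, the two new items nearest to the base lose $a$ each, and the last round has $2^m-2$ items. The cell now gains $(m+1)qa/2-ma$.

In both cases, the ends of all cells of the next stage have been selected. The stages together gain at least
$$\frac{J(m+1)}2+\frac{3mJ}{4q}\ge\frac12\log_2\frac1\delta+\frac{3mJ}{4q}.$$

Next, for $i=1,\ldots,b$, select the spine items $\theta+z2^{-i}$, with $z$ odd, that are at distance at least $2^{-i}$ from $[0,1]$. There are at least $2^{i-1}-3$ of them, each with gap at least $2^{-i}$. They gain at least $b/2-3\ge\frac12\log_2(1/\delta)-4$ in total. Append all other items in any order.

It follows that $\mathrm{OPT}-A\ge3mJ/(4q)-15=\Omega(m)$. On the other hand, $\log(2A/M)=O(m)$, and $A\ge\mathrm{OPT}/2\to\infty$. ∎

## 5 Hardness of Approximation

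We finally show that an error proportional to $M$ is needed for every efficient algorithm, even when $k=n$ and only the permutation has to be chosen.

**Theorem 4.** *Computing $w(V)$ is NP-hard. Moreover, let $c\ge0$, and suppose that a polynomial-time algorithm always finds a permutation of $V$ with value at least $w(V)-c\cdot mst(V)$, or always finds one with value at least $(1-2c/3)\,w(V)$. Then minimum vertex cover has a polynomial-time $(1+2c)$-approximation.*

*Proof.* Given a connected graph on $n\ge2$ vertices, let $d=1$ on edges and $d=2$ on other pairs. In any permutation, the first item and the items with gap $2$ form an independent set $I$, and the value is $n-2+|I|$. Placing a maximum independent set first shows that $w(V)=n-2+\alpha$, where $\alpha$ is the independence number. This proves NP-hardness.

By Nemhauser and Trotter [10], vertex cover reduces, with no loss in the ratio, to connected graphs whose minimum cover has size $n-\alpha\ge n/2$. For these graphs, $mst(V)=n-1$ and $w(V)\le\frac32(n-1)$. Either guarantee then gives $|I|\ge\alpha-cn$. The cover $V\setminus I$ has size at most $n-\alpha+cn\le(1+2c)(n-\alpha)$. ∎

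Vertex cover is NP-hard to approximate within any factor below $\sqrt2$ [8], which excludes every $c<(\sqrt2-1)/2$. Under the Unique Games Conjecture, the same holds for every factor below $2$ [9], and a recent preprint [12] announces this without the conjecture. That excludes every $c<1/2$, and hence every ratio above $2/3$.

For general $k$, the ratio $1/2$ in Theorem 2 is optimal, by the reduction used for the mst-diversity in [5]. In the same metric with $k\le\alpha$, we have $\mathrm{OPT}=2(k-1)$, so a sequence with ratio $1/2+\eta$ yields an independent set of size at least $1+2\eta(k-1)$. Trying all $k$ would approximate $\alpha$ within a constant factor, which is NP-hard [17].

## 6 Conclusion

Treating the permutation as a decision variable turns the mst-diversity into Weitzman's diversity. The largest possible ratio between the two on $k$ items is $\frac12\log_2k+O(1)$. Whenever the optimum is far above the spanning tree of the greedy solution, the farthest-first algorithm is asymptotically optimal, in every metric. Its worst-case additive error is $\Theta(M\log(2A/M))$, and no polynomial-time algorithm has error $o(M)$ unless $\mathrm P=\mathrm{NP}$.

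Several questions remain open. We did not optimize the constant in Theorem 2, so it improves on the ratio $1/2$ only when $A/M$ is large. For $k=n$, our bounds leave the best worst-case ratio between $1/2$ and $2/3$. We also do not know whether another algorithm achieves error $O(M)$, or whether the evolutionary algorithm of [13] reaches the guarantee of Theorem 2 in polynomial expected time.
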